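# On the Limits of the Method of Lyapunov Functions for Inhomogeneous Continuous-time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite homogeneous birth-death process with positive intensities, the logarithmic norm and a quadratic Lyapunov function are known to give the same, exact, rate of convergence. We study what remains of this for time-dependent intensities on $\{0,\dots,S\}$, taking time-independent positive definite homogeneous polynomials as Lyapunov functions. If the reduced intensity matrix is essentially non-negative, an explicit quadratic function always gives one half of the logarithmic-norm rate. The constant $1/2$ is optimal as $S\to\infty$, even for periodic birth-death processes and convex polynomials of degree $S^{o(1)}$. If batch arrivals are allowed, convexity is not needed. We also show that the least degree sufficient for all birth-death processes with intensities in $[1,K]$, $K$ bounded, is $K^{S/2}$ up to a factor polynomial in $1+S\log K$.

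## 1. Introduction

Let $X(t)$ be a Markov chain on $\{0,\dots,S\}$ with bounded measurable intensities $q_{ij}(t)$. For two solutions $\mathbf p^*,\mathbf p^{**}$ of the forward Kolmogorov system put $u_i=\sum_{j\ge i}(p_j^*-p_j^{**})$, $1\le i\le S$. Then
$$\frac{d}{dt}\mathbf u(t)=B^*(t)\mathbf u(t),\tag{1}$$
where $B^*(t)=(b^*_{ij}(t))$ is the (transformed) reduced intensity matrix. It is *essentially non-negative* if its off-diagonal entries are non-negative.

Zeifman, Satin, Kryukova, Razumchik, Kiseleva and Shilova [1] compare three ways of bounding the solutions of (1). For essentially non-negative $B^*(t)$, the *logarithmic norm* (see also [2, 3]) uses constant weights $d_i>0$. It shows that $\sum d_i|u_i|$ decreases at least at the rate
$$\alpha_d(t)=\min_j\Big(-d_j^{-1}\sum_i d_ib^*_{ij}(t)\Big).$$
The exponent in the method of *differential inequalities* is a minimum over sign patterns. The positive pattern contributes some $\alpha_d(t)$, so for these matrices this method gives nothing better.

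The method of *Lyapunov functions* in [1] uses weighted sums of squares. We allow any time-independent positive definite form (homogeneous polynomial) $V$ of even degree $m\ge2$, and put
$$\beta_V(B)=\min_{\mathbf u\ne0}\frac{-\nabla V(\mathbf u)\cdot B\mathbf u}{mV(\mathbf u)}.$$
The best bound that the method gives with this $V$ is
$$V(\mathbf u(t))^{1/m}\le e^{-\int_0^t\beta_V(B^*(\tau))\,d\tau}\,V(\mathbf u(0))^{1/m}.$$
For 1-periodic intensities, the rates guaranteed by the two methods are the means $\bar\alpha_d$ and $\bar\beta_V$ over a period. The instantaneous rates may change sign.

For homogeneous birth-death processes with positive intensities all three methods are exact [1, 4]. In general, the authors of [1] find no rule for constructing a Lyapunov function, and they note that all three methods can work badly. We prove the following.

- For essentially non-negative $B^*(t)$ there is such a rule, and it loses at most a factor 2 against the logarithmic norm (Theorem 1).
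- As $S\to\infty$, no form of degree $S^{o(1)}$ improves this factor for all such chains. For convex forms, including all quadratic ones, birth-death processes already show this (Theorem 2).
- For birth-death intensities in $[1,K]$, $K$ bounded, the degree needed in the worst case is $K^{S/2}$, up to a factor polynomial in $1+S\log K$ (Theorem 3). Consequently the three methods of [1] can all fail under fluctuations of relative size $C/S$, and this order is sharp.

The closest earlier negative results concern switched systems. Olshevsky and Tsitsiklis [5] showed that certain consensus algorithms have no common quadratic Lyapunov function. Mason, Boscain and Chitour [6] and Ahmadi and Jungers [7] showed that stable switched systems of fixed dimension can require arbitrarily high degree; see also [8]. Exponential degree bounds for polynomial vector fields in fixed dimension appear in [9]. The results below concern the averaged rate of a single periodic chain, and identify the sharp constant and the sharp exponent.

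Several tools are borrowed. Theorem 1 is an instance of the Schur test. Passing to a limit of normalized Lyapunov functions follows [6–8]. Averaging over signs is the classical argument showing that $l_1$ is far from Euclidean. Lemma 2 is a version of an estimate of Harris [10].

Section 2 collects the matrices that we use. Section 3 gives the general quadratic bound, and Section 4 proves that it is sharp. Section 5 treats intensities in $[1,K]$, and Section 6 concludes.

## 2. Explicit forms of the reduced intensity matrix

With $q_{jj}=-\sum_{k\ne j}q_{jk}$ we have
$$b^*_{ij}=\sum_{k\ge i}(q_{jk}-q_{j-1,k}),\qquad \sum_jb^*_{ij}=\sum_{k\ge i}(q_{Sk}-q_{0k})\le0.\tag{2}$$
Put $u_i=0$ for $i\le0$ and for $i>S$. For a birth-death process with birth intensities $\lambda_i$ and death intensities $\mu_i$, system (1) reads
$$u_i'=\lambda_{i-1}(u_{i-1}-u_i)+\mu_i(u_{i+1}-u_i).\tag{3}$$

Section 4 uses the following essentially non-negative matrices, with $S\ge3$. Rows that are not listed are zero.

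| Matrix | Transitions | Equations |
|---|---|---|
| $G_0$ | $\mu_i=i$ | $u_i'=i(u_{i+1}-u_i)$ |
| $L_j$, $2\le j\le S$ | $\mu_i=1$ for $i\ge j$ | $u_i'=u_{i+1}-u_i$, $i\ge j$ |
| $R_j$, $1\le j<S$ | $\lambda_{i-1}=1$ for $i\le j$ | $u_i'=u_{i-1}-u_i$, $i\le j$ |
| $A_j$, $1\le j<S$ | $\lambda_j=\mu_j=1$ | $u_j'=-u_{j+1}'=u_{j+1}-u_j$ |
| $J_g$, $2\le g<S$ | $x\to\min(x+g,S-1)$ at rate 1, for $x<S-1$ | $u_i'=u_{i-g}-u_i$, $i<S$ |

The matrix $J_g$ describes batches of $g$ arrivals, truncated at level $S-1$. Write $\operatorname{gap}(B)$ for minus the largest real part of an eigenvalue of $B$. All column sums of $G_0$ equal $-1$, and $\operatorname{gap}(G_0)=1$. Each of the other matrices is singular, and its largest column sum is 0.

We need three elementary facts. First, $\beta_V$ is a minimum of linear functions, so
$$\int_I\beta_V(B(t))\,dt\le\beta_V\Big(\int_IB(t)\,dt\Big).\tag{4}$$
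Second, $e^{tB}=O(e^{-\beta_V(B)t})$, so
$$\beta_V(B)\le\operatorname{gap}(B).\tag{5}$$
Third, let $B$ be essentially non-negative and let $B\mathbf u\ge-\gamma\mathbf u$ for a positive vector $\mathbf u$. Then $e^{tB}\mathbf u\ge e^{-\gamma t}\mathbf u$, so
$$\beta_V(B)\le\gamma.\tag{6}$$

## 3. Upper bounds using quadratic Lyapunov functions

**Theorem 1.** *Let $B^*(t)$ be essentially non-negative and let $d_1,\dots,d_S>0$. Then $V(\mathbf u)=\sum d_iu_i^2$ satisfies $\beta_V(B^*(t))\ge\frac12\alpha_d(t)$ for all $t$.*

**Proof.** We have $2b^*_{ij}u_iu_j\le b^*_{ij}(u_i^2+u_j^2)$ for all $i,j$, with equality if $i=j$. By (2),
$$\nabla V\cdot B^*\mathbf u\le\sum_id_iu_i^2\sum_jb^*_{ij}+\sum_ju_j^2\sum_id_ib^*_{ij}\le-\alpha_d(t)V.\qquad\square$$

There is no inequality of this kind in the other direction.

**Example 1.** Consider the $M_t/M_t/1/S$ queue, $S\ge2$, with $(\lambda,\mu)=(1,0)$ on the first half of the period and $(0,1)$ on the second. On the two halves $\alpha_d$ is at most $1-d_2/d_1$ and $1-d_1/d_2$, respectively. Hence $\bar\alpha_d\le0$ for every $d$. On the other hand, $V=\sum u_i^2$ gives $\bar\beta_V=1-\cos\frac{\pi}{S+1}>0$.

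## 4. Sharpness of the factor 1/2

**Theorem 2.** *Let $S\ge400$.*

*(a) There is a birth-death process on $\{0,\dots,S\}$, whose intensities are positive 1-periodic trigonometric polynomials, such that $\bar\alpha_d=1$ for $d=(1,\dots,1)$, while every convex positive definite form $V$, of any degree $m$, satisfies*
$$\bar\beta_V\le\frac12+\frac{\log m+20}{\log S}.\tag{7}$$

*(b) If truncated batch arrivals (the transitions of the matrices $J_g$) are also allowed, the same holds for all positive definite forms, convex or not.*

Thus the fraction $\frac12+\delta$ requires degree at least $e^{-20}S^\delta$.

In the proof, $G_0$ supplies all of the logarithmic-norm rate. The other matrices contribute nothing to it, but they act so fast that a useful $V$ can hardly increase under any of them. Let $\mathcal G$ consist of all $L_j,R_j,A_j$ in case (a), and of these together with all $J_g$ in case (b).

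**Lemma 1.** *Let $V\not\equiv0$ be a non-negative form of degree $m\ge2$, convex in case (a). Suppose that for some $\rho\ge0$ and all $\mathbf u$*
$$\nabla V\cdot G_0\mathbf u\le-\rho mV,\qquad\nabla V\cdot G\mathbf u\le0\quad(G\in\mathcal G).$$
*Then $\rho$ is strictly smaller than the right-hand side of (7).*

**Proof.** If $G$ is a non-negative combination of elements of $\mathcal G$, then $V$ does not increase under $e^G$, or under limits of such maps.

Put $k=\lceil2\sqrt S\rceil$ and $n=\lfloor(S-1)/(3k)\rfloor$. Then $3\le n\le\sqrt S$ and $4nk\ge3(n+1)k\ge S$. For $1\le j\le3n$ let $\mathbf f_j$ be the indicator of the block $I_j=\{(j-1)k+1,\dots,jk\}$, and let $a_j(\mathbf u)$ be the mean of $\mathbf u$ over $I_j$.

As $t\to\infty$, the maps $e^{tR_{(j-1)k}}$ (for $j>1$) and $e^{tL_{jk+1}}$ erase the coordinates outside $I_j$. The sum of the $A_i$ with $i,i+1\in I_j$ similarly averages those inside. Therefore
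$$V(\mathbf u)\ge a_j(\mathbf u)^mV(\mathbf f_j).\tag{8}$$

*Step 1: $V(\mathbf f_1)>0$.* If $V(\mathbf x)=0$, then $V(e^G\mathbf x)=0$ on the cone generated by $\mathcal G$, and by analyticity on its linear span. This span contains every matrix (3) with a single non-zero intensity. So the zero set of $V$ is invariant under each substitution
$$u_i\mapsto u_i+\vartheta(u_{i\pm1}-u_i)$$
with $\vartheta<1$. As $V$ is a polynomial, the same holds for every real $\vartheta$.

In particular we may multiply $u_1$ by any number and copy any coordinate to the next one. Starting from $\mathbf f_1$ and filling the coordinates from right to left, we obtain every vector with non-zero coordinates. Hence $V(\mathbf f_1)=0$ would imply $V\equiv0$. We normalize $V(\mathbf f_1)=1$.

*Step 2: $V\le e^m$ on the convex hull of $\mathbf f_{2n+1},\dots,\mathbf f_{3n}$.* In case (a), let $t=(j-1)k$ and let $\Pi_t$ be Poisson with mean $t$. Then
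$$k\,a_j(e^{tR_{S-1}}\mathbf f_1)=\mathsf E|I_j\cap(I_1+\Pi_t)|\ge k-\mathsf E|\Pi_t-t|\ge k-\sqrt S\ge k/2.$$
By (8), $V(\mathbf f_j)\le2^m$, and convexity gives the claim.

In case (b), let $w_{2n+1},\dots,w_{3n}$ be non-negative with sum 1, and put $G=\sum w_jJ_{(j-1)k}$. On the subspace $u_S=0$, the matrix $G+I$ is a combination of shifts by at least $2nk\ge S/2$, so its square vanishes there. Thus $e^G\mathbf f_1=e^{-1}(\mathbf f_1+\sum w_j\mathbf f_j)$. Erasing the first block gives the claim.

*Step 3: a sign vector on which $V$ is small.* The symmetric $m$-linear form of $V$ is
$$F(\mathbf x_1,\dots,\mathbf x_m)=\frac1{m!}\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}V\Big(\sum_{i\in J}\mathbf x_i\Big).$$
If all arguments are among $\mathbf f_{2n+1},\dots,\mathbf f_{3n}$, Step 2 gives $|F|\le2^m(em)^m/m!\le16^m$.

Take $\mathbf x=\sum_{j=2n+1}^{3n}\epsilon_j\mathbf f_j$ with independent uniform signs, and expand $\mathsf EV(\mathbf x)$. Only tuples in which every index occurs an even number of times survive. There are at most $(m-1)!!\,n^{m/2}\le(mn)^{m/2}$ of them. So for some choice of signs
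$$V(\mathbf x)^{1/m}\le16\sqrt{mn}.\tag{9}$$
Since $V$ is even, we may assume that the number $\nu$ of negative blocks is at most $n/2$.

*Step 4: making the coordinate sum large.* Go through the negative blocks from right to left. At each one apply $e^{(k/2)L_l}$, where $l$ is the first index of the block. All coordinates stay in $[-1,1]$, and each such block still has the value $-1$ when its turn comes.

At time $s$ of this operation, the derivative of the coordinate sum is
$$-u_l(s)\ge1-2\mathsf P(\Pi_s\ge k)\ge1-2s/k.$$
The sum therefore grows by at least $k/4$. The final vector $\mathbf y$ satisfies
$$V(\mathbf y)\le V(\mathbf x),\qquad\sum|y_l|\le kn,\qquad\sum y_l\ge k\Big(n-2\nu+\frac\nu4\Big)\ge\frac{kn}8.$$

*Step 5: returning to the first block.* Choose $t$ so that $p=e^{-t}=k/(16S)$. Then $p\le S^{-1/2}$. The chain with matrix $G_0$ is binomial thinning, so
$$(e^{tG_0})_{il}=p\,\mathsf P(\mathrm{Bin}(l-1,p)=i-1).$$
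By Markov's inequality, the sum of these entries over $i\le k$ lies in $[15p/16,p]$. Hence
$$a_1(e^{tG_0}\mathbf y)\ge p\Big(\frac n8-\frac n{16}\Big)\ge2^{-10}.$$
By (8) and (9),
$$2^{-10}\le p^\rho V(\mathbf y)^{1/m}\le16\,S^{-\rho/2}m^{1/2}S^{1/4}.$$
Thus $\rho\le\frac12+(\log m+28\log2)/\log S$, and $28\log2<20$. $\square$

**Proof of Theorem 2.** Write $\mathcal G=\{G_1,\dots,G_N\}$ and split $[0,1)$ into equal intervals $\Delta_0,\dots,\Delta_N$. For a positive integer $\Lambda$, take $B^*(t)=(N+1)G_0$ on $\Delta_0$ and $B^*(t)=(N+1)\Lambda G_r$ on $\Delta_r$, $r\ge1$. This chain has $\bar\alpha_d=1$ for $d=(1,\dots,1)$.

Approximate its birth, death and (in case (b)) batch intensities in $L^1[0,1]$ by positive trigonometric polynomials. Then multiply them by a common constant close to 1 to restore $\bar\alpha_d=1$. For the new chain put
$$H_0=\int_{\Delta_0}B^*\,dt,\qquad H_r=\Lambda^{-1}\int_{\Delta_r}B^*\,dt\quad(r\ge1).$$
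By continuity of eigenvalues, a sufficiently close approximation gives $\|H_r-G_r\|\le1/\Lambda$ for all $r$, together with
$$\operatorname{gap}(H_0)\le1+1/\Lambda,\qquad\operatorname{gap}(H_r)\le\Lambda^{-2}\quad(r\ge1).$$
By (4) and (5),
$$\bar\beta_V\le\beta_V(H_0)+\Lambda\sum_{r\ge1}\beta_V(H_r)\le1+\frac{N+1}\Lambda.\tag{10}$$
For large $\Lambda$ this proves (7) for all $m\ge S$.

Suppose that, for some fixed $m<S$ and infinitely many $\Lambda$, an admissible form $V_\Lambda$ violates (7). Let $\rho$ be the right-hand side of (7). Then (10) and the bounds on the gaps give
$$\beta_{V_\Lambda}(H_0)\ge\rho-N/\Lambda,\qquad\Lambda\beta_{V_\Lambda}(H_r)\ge\rho-1-N/\Lambda\quad(r\ge1).$$
Normalize the coefficient vector of $V_\Lambda$ to length 1 and pass to a convergent subsequence. The limit satisfies the hypotheses of Lemma 1 with this $\rho$, a contradiction. So every sufficiently large $\Lambda$ gives the required chain. $\square$

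## 5. Bounds on the degree for birth-death processes with bounded intensities

Fix $K_0>1$. In this section $c$ and $C$ denote positive constants depending only on $K_0$.

**Theorem 3.** *Let $S\ge1$ and $1<K\le K_0$, and consider birth-death processes on $\{0,\dots,S\}$ with all intensities in $[1,K]$.*

*(a) For every even $m\ge1+72K^{3+S/2}$ there is a form $V=\sum(u_i/v_i)^m$ such that $\beta_V(B^*(t))\ge\frac14K^{-1-S/2}\log^2K$ for all these processes and all $t$.*

*(b) One of these processes is 1-periodic and has the following property: every positive definite form with $\bar\beta_V\ge0$ has degree*
$$m\ge\frac{c\,K^{S/2}}{(1+S\log K)^{16}}.$$

Put $n=S+1$ and $\kappa=\log K$.

**Proof of (a).** Let $v_0=H=K^{(n+1)/2}/(K-1)$. For $1\le j\le n$ put
$$x_j=j-\tfrac{n+1}2,\qquad v_j-v_{j-1}=-\operatorname{sgn}(x_j)(K^{|x_j|}-1).$$
Then $H\le v_j\le2H$, and neighbouring $v_j$ differ by a factor at most $K$. The expression $\lambda_{i-1}(v_{i-1}-v_i)+\mu_i(v_{i+1}-v_i)$ is at most $-2(\sqrt K-1)$ if $x_i=-\frac12$, and at most $1-K$ otherwise. In both cases it is at most $-\kappa$.

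For $\xi_i=u_i/v_i$, equation (3) therefore gives
$$\frac{V'}m\le-\frac\kappa{2H}V+\sum_{i=0}^S(\xi_{i+1}-\xi_i)(r_i\xi_i^{m-1}-r_i'\xi_{i+1}^{m-1}),\qquad r_i,r_i'\in[K^{-1},K^2].$$
A term of the sum is non-positive if $\xi_i\xi_{i+1}\le0$. Otherwise let $b$ be the larger of $|\xi_i|,|\xi_{i+1}|$, and let $\tau b$ be the smaller. The term is at most $K^2b^m(1-\tau)(\tau^{m-1}-K^{-3})$. If this is positive, then $1-\tau\le3\kappa/(m-1)$, and the last factor is at most $3\kappa$.

So the sum is at most $18K^2\kappa^2V/(m-1)$. Since $\kappa/(2H)\ge\frac12\kappa^2K^{-1-S/2}$, the claim follows. $\square$

For (b) we find a line along which $\log V$ must bend sharply. The next lemma limits how sharply it can do so.

**Lemma 2.** *Let $Q$ be a polynomial of degree at most $m$, $m\ge2$, with $|Q(x)|\le e^{m|x|}$ on $[-1,1]$. Then $|Q|$ is bounded by an absolute constant on the complex disc $|\zeta|\le1/(m\log m)$.*

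**Proof.** The extremal property of Chebyshev polynomials gives $|Q(x)|\le(2e|x|)^m$ for real $|x|\ge1$. Hence $|Q(x)|\le(1+|x|)^{3m}$ on $\mathbb R$. For $|x|,|y|\le r\le1$, the Poisson inequality for a half-plane yields
$$\log|Q(x+iy)|\le\frac1\pi\int_{\mathbb R}\frac{\log|Q(x+y\tau)|}{1+\tau^2}\,d\tau=O\big(mr\log(2/r)\big).$$
Take $r=1/(m\log m)$. $\square$

**Proof of (b).** Put
$$\ell=\frac{n\kappa}2-1,\qquad\theta=\frac{2\ell}n,\qquad\varepsilon=\frac1{\cosh\ell},\qquad T=\frac{e^\ell}{\ell^7}.$$
It suffices to prove $m\ge ce^\ell/\ell^{16}$ for $\ell\ge C$, since the assertion is trivial for bounded $\ell$. All $o(1)$ terms refer to $\ell\to\infty$ and are uniform.

After rescaling, the intensities may be taken in $[1-\eta,1+\eta]$, where $\eta=\tanh(\kappa/2)$. Define $\sigma$ by $1+\sigma=\eta/\tanh(\theta/2)$. Since $\kappa/\theta=1+1/\ell$ and $\kappa\le\log K_0$, we have $c/\ell\le\sigma\le1/\ell$.

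*Step 1: attainable velocities.* Suppose that vectors $\mathbf u,\boldsymbol\varphi$ satisfy
$$|\varphi_i-(u_{i+1}-2u_i+u_{i-1})|\le\eta|u_{i+1}-u_{i-1}|,\qquad1\le i\le S.\tag{11}$$
Then $B\mathbf u=\boldsymbol\varphi$ for an admissible matrix (3). Indeed, take $\lambda_{i-1}=1+\xi_i\operatorname{sgn}(u_{i-1}-u_i)$ and $\mu_i=1+\xi_i\operatorname{sgn}(u_{i+1}-u_i)$, where, with $0/0=0$,
$$\xi_i=\frac{\varphi_i-(u_{i+1}-2u_i+u_{i-1})}{|u_{i-1}-u_i|+|u_{i+1}-u_i|}\in[-\eta,\eta].$$

*Step 2: a line of vectors.* Put
$$\omega=2\cosh\theta-2,\quad p=\theta^2/\omega,\quad q=\theta/\sinh\theta,\quad z_1=8/q,\quad M=\cosh z_1.$$
Then $p,q\in[c,1]$ and $M\le C$. We identify a function on $[-\ell,\ell]$ with its values at the points $y_i=\theta i-\ell$. For $|s|\le T$ let
$$h(y)=y-\ell\frac{\sinh y}{\sinh\ell},\qquad U_s(y)=\cosh\ell-\cosh y+\frac M2(\ell^2-y^2)+sh(y).$$
Both functions vanish at $\pm\ell$. With $\delta=\min(1,\ell-|y|)$ we have $U_0\ge c\delta/\varepsilon$ and $|h|\le C\ell\delta$. Hence, on $(-\ell,\ell)$,
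$$U_s\ge U_0/2>0,\qquad|h|\le C\ell\varepsilon U_s.\tag{12}$$

Let $w(y)=\cosh y+(s\ell/\sinh\ell)\sinh y$. Then $w''=w$, $|w'|\le w$ and $\frac12\cosh y\le w\le2\cosh y$. Direct calculation gives
$$\begin{aligned}U_s(y+\theta)-2U_s(y)+U_s(y-\theta)&=-\omega\,(w(y)+pM),\\U_s(y+\theta)-U_s(y-\theta)&=-2\sinh\theta\,(w'(y)+qMy-qs).\end{aligned}$$
Let $z=z(s)$ be the unique root of $w'(z)+qMz=qs$. It is continuous and odd in $s$, and $\cosh z\le C(1+|s|)$. In particular $|z|<\ell$ and $U_s(z)=(1+o(1))/\varepsilon$.

Put
$$E(y)=\Big|\int_z^yw\Big|,\qquad W=w(z)+pM,\qquad\Gamma(y)=\sigma E(y)+qM|y-z|.$$
For $\mathbf u=U_s$ and $\boldsymbol\varphi=\omega\psi$, condition (11) reads
$$|\psi+w+pM|\le(1+\sigma)(E+qM|y-z|).$$
Since $|w-w(z)|\le E$, it holds whenever
$$|\psi+W|\le\Gamma\quad\text{on }[-\ell,\ell].\tag{13}$$

*Step 3: moving along the line.* Define
$$a=a(s)=\frac12\Big(qM+\frac{\sigma w(z)}{1+2\ell}\Big),\qquad\rho_\pm(s)=\frac{W/a\pm h(z)}{U_s(z)}.$$
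Then $c\le a\le CT$ and $|\rho_\pm|\le C\ell^2\varepsilon$. We check (13) for $\psi=a(\pm h-\rho_\pm U_s)$, for which
$$\psi+W=\pm a(h-h(z))-a\rho_\pm(U_s-U_s(z)).$$

From $w(y)\ge w(z)e^{-|y-z|}$ we get $E\ge w(z)|y-z|/(1+2\ell)$, and so $a|y-z|\le\Gamma/2$. Thus
$$a|h-h(z)|\le a|y-z|+\frac{2a\ell}{\sinh\ell}E\le\Big(\frac12+o(1)\Big)\Gamma.$$
Next,
$$U_s'(y)=-(w'(y)-w'(z))-M(y-z)+(q^{-1}-1)w'(z).$$
Integration gives
$$|U_s-U_s(z)|\le2\ell(E+M|y-z|)+q^{-1}w(z)|y-z|\le C\ell^2\Gamma.$$
As $|a\rho_\pm|\le C\ell^{-5}$, inequality (13) follows.

Step 1 now provides admissible matrices $B_\pm(s)$, Borel in $s$, with
$$B_\pm(s)U_s=\omega a(s)\big(\pm h-\rho_\pm(s)U_s\big).\tag{14}$$
The number $s_1=(\sinh z_1+qMz_1)/(q-\ell M/\sinh\ell)$ lies in $(0,C]$ and satisfies $z(\pm s_1)=\pm z_1$. At $s=\pm s_1$ we have $W/a\le6/q$, whereas $h(z_1)=8/q-o(1)$. Therefore
$$\rho_-(s_1)\le-\varepsilon,\qquad\rho_+(-s_1)\le-\varepsilon.\tag{15}$$

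*Step 4: the process.* One period consists of three phases:

1. the matrix $B_-(s_1)$, for time $1/a(s_1)$;
2. the matrix $B_+(-s_1)$, for time $1/a(-s_1)$;
3. the matrices $B_{\operatorname{sgn}s}(s)$, for time $ds/(\ell^4(1+|s|)a(s))$, as $s$ runs through $[-T,T]\setminus\{0\}$.

All durations are multiplied by a common constant so that the period is 1.

Let $V$ be a positive definite form with $\bar\beta_V\ge0$. Put
$$P(s)=\frac{V(U_s)}{V(U_0)},\qquad b_\pm(s)=\frac{\beta_V(B_\pm(s))}{\omega a(s)},\qquad b(s)=b_{\operatorname{sgn}s}(s).$$
Then $P$ is a polynomial of degree at most $m$, positive on $[-T,T]$. By (14) and Euler's identity,
$$\pm\frac{P'(s)}{mP(s)}\le\rho_\pm(s)-b_\pm(s).\tag{16}$$
By (6), (12) and (14), $b_\pm(s)\le C\ell^2\varepsilon$. The assumption $\bar\beta_V\ge0$ says that
$$b_-(s_1)+b_+(-s_1)+\ell^{-4}\int_{-T}^T\frac{b(s)}{1+|s|}\,ds\ge0.$$
Since $\int_{-T}^Tds/(1+|s|)\le2\ell$, it follows that
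$$b_-(s_1)+b_+(-s_1)\ge-\frac{C\varepsilon}\ell,\qquad\int_{-T}^T\frac{\max(-b(s),0)}{1+|s|}\,ds\le C\ell^6\varepsilon.$$
The first inequality, with (15) and (16), gives
$$(\log P)'(s_1)-(\log P)'(-s_1)\ge m\varepsilon.\tag{17}$$
The second, after integrating (16) from 0 to $s$, gives
$$\log P(s)\le Cm\ell^6\varepsilon(1+|s|)\le m(1+|s|)/T,\qquad|s|\le T.\tag{18}$$

*Step 5: the degree.* We may assume $m\le e^\ell/\ell^9$, since otherwise we are done. By (18), Lemma 2 applies to $P(Tx)/e$. So $|P|\le C$ on the disc of radius $R=T/(m\ell)\ge\ell$.

As $P(0)=1$, we have $|P-1|\le\frac12$ on a disc of radius $cR$. Cauchy's estimate then gives $|(\log P)''|\le C/R^2$ on $[-s_1,s_1]$. By (17),
$$m\varepsilon\le C/R^2=Cm^2\ell^{16}e^{-2\ell},$$
that is, $m\ge ce^\ell/\ell^{16}$. $\square$

**Corollary 1.** *There is an absolute constant $C_*$ such that, for every $S\ge C_*$, some 1-periodic birth-death process with intensities in $[1,1+C_*/S]$ has $\bar\alpha_d<0$ for all positive weights $d$, and $\bar\beta_V<0$ for all positive definite quadratic forms $V$. If the intensities lie in $[1,1+1/S]$, then $V=\sum u_i^2$ always gives a positive rate.*

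**Proof.** Take $K_0=2$ and $K=1+C_*/S$, with $C_*$ so large that the bound in Theorem 3(b) exceeds 2. This excludes quadratic forms. Theorem 1 then gives $\bar\alpha_d<0$.

For the last statement let $V=\sum u_i^2$ and $D^2=\sum_{i=0}^S(u_{i+1}-u_i)^2$. Grouping (3) by neighbouring pairs gives
$$\frac{V'}2\le-D^2+(K-1)\sum_i|u_{i+1}-u_i|\min(|u_i|,|u_{i+1}|)\le-D^2+(K-1)D\sqrt V.$$
It remains to use $D\ge2\sin\frac\pi{2(S+1)}\sqrt V$ and $2\sin\frac\pi{2(S+1)}>1/S$. $\square$

None of the three methods of [1] proves convergence for the process in Corollary 1. Yet by Theorem 3(a), a form whose degree does not depend on $S$ gives it a rate of order $S^{-2}$.

## 6. Conclusion

For finite chains with an essentially non-negative reduced intensity matrix, the largest fraction of the logarithmic-norm rate that quadratic Lyapunov functions always recover is exactly $1/2$. Forms of degree $S^{o(1)}$ do not raise it. For birth-death intensities in $[1,K]$, $K$ bounded, the degree needed to prove any rate is governed by $K^{S/2}$.

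The negative results concern time-independent Lyapunov functions and weights. The constant 20 and the exponent 16 have not been optimized. We do not know whether convexity can be dropped in Theorem 2(a) without adding batch arrivals.
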